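# Causal Prefix Codes over Countably Infinite Alphabets: Gallager's Redundancy Bound without Lookahead for Sorted Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We call a deterministic prefix coder causal if its $k$-th codeword depends only on the first $k$ probabilities of the source. For probabilities in nonincreasing order, we prove that an explicit causal $D$-ary coder has redundancy at most $\sigma_D+p_1$, where $\sigma_D$ is Gallager's constant. For $D=2$ this is Gallager's bound for Huffman codes, and for $D\ge3$ it is stronger than his bound. Given $p_1$, the worst-case redundancy of this coder is within $O(p_1^{3/2})$ of that of optimal codes, and the two are equal for infinitely many $p_1$. For probabilities at most $\varepsilon$ in arbitrary order, the best causal guarantee is instead $\sigma_D+\Theta(\varepsilon\ln(1/\varepsilon))$. We determine the limit superior of the coefficient, and the same coder attains it.

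## I. Introduction and Motivation

Consider a memoryless source with alphabet $\{1,2,\ldots\}$ and distribution $\mathcal P=(p_1,p_2,\ldots)$. We call it *sorted* if $p_1\ge p_2\ge\cdots$. The Huffman algorithm [1] starts from the least likely symbols, which an infinite source does not have. Optimal codes are known for special families [2], [3], and Linder *et al.* [4] proved that they exist whenever the entropy is finite.

The redundancy of optimal codes is better understood. For finite sources and binary codes, Gallager [5] bounded it by $\sigma_2+p_1$, where $\sigma_2\approx0.0861$. His bound for $D$-ary codes is $\sigma_D+p_1D/\ln D$, with $\sigma_D$ as in (1) below. Capocelli and De Santis [6] and Manstetten [7] gave further $D$-ary bounds, and [7] also computed the tight binary bound for $p_1\ge1/127$. The tight lower bound is due to Montgomery and Abrahams [8]; for its $D$-ary form see [7], [9]. Recently, Szewczyk [10] proved a bound of Gallager's type for binary Fano codes. These codes are built from the top down, but their first split already requires reading about half of the probability mass.

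Liu and Yan [11] studied how little of an infinite source must be read to identify an optimal length. They gave intervals of $p_1$ that determine the first length, a result whose first case goes back to Johnsen [12]. They also gave a criterion for the lengths $l_k=k$ whose $k$-th condition involves only $p_1,\ldots,p_k$.

This suggests a question about all sources: *how good can a code be if its $k$-th codeword must always be chosen from $p_1,\ldots,p_k$ alone?* We call such a coder causal. It cannot always be optimal, since the binary Huffman codes for $(7,6,6)/19$ and $(7,4,4,4)/19$ have different first lengths. Shannon's lengths $\lceil-\log_Dp_k\rceil$ are causal, but their redundancy can be close to $1$ however small $p_1$ is. We know of no earlier study of this question. In the online Huffman problem of Khare *et al.* [13], the coder observes samples and not probabilities.

Our contributions are as follows. Throughout, $D\ge2$ is fixed.

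1. An explicit causal coder has redundancy at most $\sigma_D+p_1$ on every sorted source. For $D\ge3$, we are not aware of a published proof of this bound even for Huffman codes.
2. On sorted sources with a given $p_1$, its worst case is within $O(p_1^{3/2})$ of the worst case of optimal codes, with equality for infinitely many $p_1$.
3. In arbitrary order, with all probabilities at most $\varepsilon$, every deterministic causal coder pays a further term of order $\varepsilon\ln(1/\varepsilon)$ in the worst case. We find the limit superior of its coefficient.
4. For sorted sources of finite entropy and $D=2$, the two criteria of [11] are cases of one interval condition, under which our coder produces optimal lengths.

## II. Preliminary

This section fixes the notation and recalls the known results that we refer to.

### A. Notations

We write $\log$ for $\log_D$, and implied constants depend only on $D$. Except in Remark 1, a source has infinitely many symbols, all of positive probability. Put

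$$b=\frac1{D-1},\qquad \gamma=\frac{D-1}{\ln D},\qquad \sigma=\sigma_D=b+\log\gamma-\frac1{\ln D}.\tag{1}$$

Let $r(q,l)=q(l+\log q)$. The *redundancy* of a prefix code with lengths $l_k$ is $R=\sum_k r(p_k,l_k)$. The negative terms are summable, since $r(q,l)\ge(q-D^{-l})/\ln D$. For finite entropy, $R$ is the expected length minus the entropy. Its infimum over all prefix codes is denoted by $R_{best}(\mathcal P)$.

Before symbol $k$ is coded, the remaining probability and the free code space are

$$T_k=1-\sum_{i<k}p_i,\qquad \kappa_k=1-\sum_{i<k}D^{-l_i}.$$

Both are positive. Symbol $k$ takes the fractions $\alpha_k=p_k/T_k$ and $\beta_k=D^{-l_k}/\kappa_k$ of them. We also put

$$R_k=\sum_{i\ge k}r(p_i,l_i),\qquad E(T,\kappa)=T\log\frac T\kappa,\qquad E_k=E(T_k,\kappa_k),$$

$$\Delta(\alpha\|\beta)=\alpha\log\frac\alpha\beta+(1-\alpha)\log\frac{1-\alpha}{1-\beta}.$$

Three functions on $(0,\infty)$ will be used repeatedly:

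$$\varphi(x)=\frac{x-1}{\ln D}-\log x,\qquad h(x)=\log x-b(x-1),\qquad \omega(x)=\max_{j\in\mathbb Z}h(xD^j).$$

The function $\varphi$ is convex and nonnegative, with $\varphi(x)\sim(x-1)^2/(2\ln D)$ near $1$. We have $h(x)=\sigma-\varphi(x/\gamma)$, and $h\ge0$ exactly on $[1,D]$. Thus $\omega=h$ on $[1,D]$, $\omega$ vanishes at the powers of $D$, and $0\le\omega\le\sigma$. Moreover, $\omega$ is Lipschitz as a function of $\ln x$.

For $q,\mu>0$ and $l\in\mathbb Z$, expanding both sides gives

$$r(q,l)+b\mu D^{-l}=q\big[b+\log\mu-h(\mu D^{-l}/q)\big]\ \ge\ q\big[b+\log\mu-\omega(\mu/q)\big].\tag{2}$$

Differentiation gives

$$\max_{\mu>0}\big[T(b+\log\mu)-b\kappa\mu\big]=E(T,\kappa)+\sigma T,\tag{3}$$

with the maximum at $\mu=\gamma T/\kappa$.

### B. Causal Coders and Optimal Codes

**Definition 1.** A *causal coder* is a deterministic rule that assigns a prefix code to every source, in such a way that the $k$-th codeword depends only on $p_1,\ldots,p_k$.

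It suffices to choose lengths causally with $D^{-l_k}\le\kappa_k$, by the following standard allocation [14]. Keep the free space as a finite set of nodes, with at most $D-1$ at each depth. If $D^{-l}\le\kappa_k$, some free node has depth at most $l$. Take a deepest such node, of depth $j$, and use one of its descendants at depth $l$. This releases $D-1$ nodes at each of the depths $j+1,\ldots,l$, which previously had none.

**Theorem 1** [4]. *Every source of finite entropy has a prefix code of minimum expected length.*

For a sorted source, its lengths $l_k^{best}$ can be taken nondecreasing.

**Theorem 2** [11]. *Let $D=2$, and let the source be sorted and of finite entropy. If $p_1\in\big(\frac2{2^{j+1}+1},\frac1{2^j-1}\big)$, then $l_1^{best}=j$. If $\alpha_k\in(0.4,1)$ for all $k$, then $l_k^{best}=k$ for all $k$.*

## III. Properties of the Greedy Causal Coder

We first define the coder, and then prove four lemmas about its steps.

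**Definition 2.** The *greedy coder* chooses $l_k$ to minimize $\Delta(\alpha_k\|D^{-l}/\kappa_k)$ over the integers $l$ with $D^{-l}<\kappa_k$. Ties are broken by any fixed rule. Its redundancy is denoted by $R_{gr}(\mathcal P)$.

For $k=1$, this minimization is the one that gives the tight *lower* bound on Huffman redundancy in [8], [9]. Rescaling the remaining source to the remaining space was used, for one symbol, by Ye and Yeung [15]. The greedy coder does both at every symbol.

**Lemma 1.** *For $0<p<T$ and $D^{-l}<\kappa$,*

$$r(p,l)+E(T-p,\kappa-D^{-l})-E(T,\kappa)=T\,\Delta\big(p/T\,\|\,D^{-l}/\kappa\big).\tag{4}$$

*For the greedy coder on any source,*

$$R_k\le E_k+\sum_{i\ge k}T_i\,\Delta(\alpha_i\|\beta_i)\le E_k+T_k.\tag{5}$$

*Proof.* Identity (4) is the chain rule for divergence and follows by expansion. Sum it over $k\le i<n$. Since $-E_n\le-T_n\log T_n\to0$, the first inequality in (5) follows. Some admissible length gives $\beta\in(\alpha_i/D,\alpha_i]$, and for it $\Delta(\alpha_i\|\beta)\le\alpha_i$. Hence $T_i\Delta(\alpha_i\|\beta_i)\le p_i$, which gives the second inequality. ∎

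For one step with data $p,T,\kappa,l$, write $\alpha=p/T$ and $\beta=D^{-l}/\kappa$, and put

$$N=\frac{1-\alpha}{\alpha},\qquad K=\frac1\beta,\qquad w=D^{1/N},\qquad \rho=\frac1{w-1},\qquad \theta(\alpha)=\frac{w-1}{Dw-1}.$$

**Lemma 2.** *The length $l$ is a greedy choice if and only if*

$$\rho/D\le b(K-1)\le1+\rho,\tag{6}$$

*or equivalently $\theta(\alpha)\le\beta\le D\theta(\alpha)$. If both inequalities are strict, it is the only greedy choice.*

*Proof.* The admissible lengths are those with $K>1$. Increasing $l$ by one replaces $K$ by $DK$, and changes $\Delta/\alpha$ by

$$1-N\log\Big(1+\frac1{bD(K-1)}\Big).$$

This change is strictly increasing in $K$ and vanishes when $bD(K-1)=\rho$. So $l$ is a minimizer exactly when $bD(K-1)\ge\rho$ and $bD(K/D-1)\le\rho$. The second condition holds automatically if $l-1$ is inadmissible. These two conditions are (6). ∎

In particular, one may always take $l_k=\lfloor-\log(\kappa_k\theta(\alpha_k))\rfloor$.

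The next lemma gives the largest possible cost of one step. Since $1<\gamma<D$, the constant

$$c_D=\frac{(\gamma-1)(D-\gamma)}{2\gamma^2\ln D}\tag{7}$$

is positive. For example, $c_2\approx0.0855$.

**Lemma 3.** *Let $M(\alpha)=\Delta(\alpha\|\theta(\alpha))$. Then $\Delta(\alpha\|\beta)\le M(\alpha)$ for $\beta\in[\theta,D\theta]$, and $\Delta(\alpha\|\beta)\ge M(\alpha)$ for $\beta\notin(\theta,D\theta)$. Uniformly for $0<\alpha<1$,*

$$M(\alpha)=\sigma\alpha+c_D\alpha^2+O(\alpha^3).\tag{8}$$

*Proof.* For a suitable $\kappa$, both $\theta$ and $D\theta$ are greedy choices by Lemma 2. They therefore give the same divergence, and it is at most $\alpha$ by the proof of Lemma 1. The first two claims follow from convexity in $\beta$, and it suffices to prove (8) as $\alpha\to0$.

Uniformly for $y$ in a compact subset of $(0,\infty)$,

$$\Delta(\alpha\|y\alpha)=\alpha\varphi(y)+\frac{\alpha^2(y-1)^2}{2\ln D}+O(\alpha^3).$$

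Put $x=\theta/\alpha=1/\gamma+O(\alpha)$. Average the expansion over $y=x$ and $y=Dx$, giving weight $b(1/x-1)$ to the latter. The mean of $y$ is then $1$. The mean of $\varphi(y)$ is $h(1/x)=\sigma-O(\alpha^2)$. The mean of $(y-1)^2$ is

$$(1-x)(Dx-1)=2c_D\ln D+O(\alpha).$$

This proves (8). ∎

Summing (8) over the symbols loses a logarithmic factor. For sorted sources we avoid this loss with a potential. Let $s_\varepsilon(\mu)$ be the largest number of the form $\mu D^j$, $j\in\mathbb Z$, that does not exceed $\varepsilon$. Define

$$F(T,\kappa,\varepsilon;\mu)=T(b+\log\mu)-b\kappa\mu+s_\varepsilon(\mu),\qquad \Phi(T,\kappa,\varepsilon)=\sup_{\mu>0}F(T,\kappa,\varepsilon;\mu).$$

Here $b\mu$ is a Lagrange multiplier for the code space, and $\varepsilon$ bounds the probabilities still to come. The potential $\Phi$ is nondecreasing in $\varepsilon$, and (3) gives

$$E(T,\kappa)+\sigma T\le\Phi(T,\kappa,\varepsilon)\le E(T,\kappa)+\sigma T+\varepsilon.\tag{9}$$

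**Lemma 4.** *Let $l$ be a greedy choice, and put $T'=T-p$ and $\kappa'=\kappa-D^{-l}$.*

1. *If $p\le T'$, the supremum defining $\Phi(T',\kappa',p)$ may be restricted to $\mu\in[pD^l,pD^{l+1}]$, and*
$$r(p,l)+\Phi(T',\kappa',p)\le\Phi(T,\kappa,p).$$
2. *If $p>T'$, then*
$$r(p,l)+E(T',\kappa')+T'\le\Phi(T,\kappa,p).$$

*Proof.* Write $\mu=pD^lu$, $L=l+\log p$, $A=b(K-1)$ and $s=s_1$. Then

$$F(T',\kappa',p;\mu)=T'(b+L)+p f(u),\qquad f(u)=N\log u-Au+s(u).\tag{10}$$

By (2),

$$r(p,l)+F(T',\kappa',p;\mu)=F(T,\kappa,p;\mu)-p\,h(u).\tag{11}$$

*1)* Here $N\ge1$, so $1<w\le D$. The concave function

$$g(v)=N\log v-\rho(v-1)=\log_wv-\frac{v-1}{w-1}$$

vanishes at $1$ and $w$, and is nonpositive outside $(1,w)$.

First let $u=Dv$ with $v>1$. Since $AD\ge\rho$ by (6),

$$f(Dv)-f(D)\le g(v)+s(v)-1.$$

For $v\ge w$ this is nonpositive. For $1<v<w$ we have $s(v)=v/D\le v/w$. The concave function $g(v)+v/w-1$ vanishes at $w$, where its derivative is

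$$\frac1w\Big(\frac1{\ln w}-\frac1{w-1}\Big)>0.$$

It is therefore negative for $v<w$. Thus $f(u)\le f(D)$ for all $u>D$.

Next let $u<1$. Since $A\le1+\rho$ by (6),

$$f(u)-f(1)\le g(u)+s(u)-u.$$

If $u>1/w$, then $s(u)=u$, and the right side is $g(u)\le0$. If $u\le1/w$, the right side is at most $g(u)+1-u=g(wu)\le0$.

Hence the supremum of $f$ may be restricted to $[1,D]$. On this interval $h\ge0$, so (11) gives the claimed inequality.

*2)* Put $t=1/N>1$ and $y=(K-1)/N$. The left side of the claim equals $TL+T'(1-\log y)$. By (10) and (11), the values of $F(T,\kappa,p;\mu)$ at $u=D$ and $u=1$ are

$$TL+T'[t+bD(1-y)]\qquad\text{and}\qquad TL+T'[t+b(1-y)].$$

Condition (6) says that $y_0\le y\le y_1$, where

$$y_0=\frac{t(D-1)}{D(w-1)},\qquad y_1=Dwy_0.$$

Since $t>1$, convexity gives $D^t-1\ge t(D-1)$ and $1-D^{-t}\le t(1-1/D)$. That is, $1/w\le y_0\le1/D$, and hence $y_1\ge D$. It suffices to prove

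$$1-\log y\le t+bD(1-y)\qquad(y_0\le y\le1),\tag{12}$$

$$1-\log y\le t+b(1-y)\qquad(1\le y\le y_1).\tag{13}$$

The left sides are convex and the right sides are affine, so only the endpoints need checking. Both inequalities hold at $y=1$. Inequality (12) holds at $y_0$, because $-\log y_0\le t$ and $bD(1-y_0)\ge1$. Finally, each side of (13) at $y_1$ equals the corresponding side of (12) at $y_0$ minus $1+t$. ∎

## IV. Main Results

We treat sorted sources first, then sources in arbitrary order, and finally the cases in which the greedy lengths are exactly optimal.

### A. Redundancy on Sorted Sources

**Theorem 3.** *For every $D\ge2$ and every sorted source,*

$$R_{gr}(\mathcal P)\le\sigma_D+p_1.$$

*Proof.* Write $\Phi_k=\Phi(T_k,\kappa_k,p_k)$. We show that

$$R_k\le\Phi_k\quad\text{for every }k.\tag{14}$$

Let $m$ be the first index $m\ge k$ with $p_m>T_{m+1}$, or $m=\infty$ if there is none. For $k\le i<m$, part 1 of Lemma 4 and $p_{i+1}\le p_i$ give

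$$r(p_i,l_i)+\Phi_{i+1}\le\Phi_i.$$

If $m$ is finite, then (5) and part 2 of Lemma 4 give

$$R_m\le r(p_m,l_m)+E_{m+1}+T_{m+1}\le\Phi_m,$$

and (14) follows by summation. If $m=\infty$, it follows by summation and $\Phi_n\ge T_n\log T_n\to0$.

Finally, $\Phi_1\le\sigma+p_1$ by (9). ∎

**Remark 1.** Theorem 3 also holds for finite sorted sources, and hence for $D$-ary Huffman codes. Give the last symbol, for which $p=T$, the length $l$ with $1\le\kappa D^l<D$. Then $r(T,l)\le E(T,\kappa)+T$, so the bound $R_k\le E_k+T_k$ remains valid. Also

$$F(T,\kappa,T;TD^l)=r(T,l)+T[1-b(\kappa D^l-1)]\ge r(T,l),$$

which gives (14) at the last symbol. The rest of the proof is unchanged.

### B. Comparison with the Worst Case of Optimal Codes

Let $W_{best}(p)$ and $W_{gr}(p)$ be the suprema of $R_{best}$ and $R_{gr}$ over the sorted sources with $p_1=p$. We bound both by means of the function

$$G_p(\mu,z)=\sigma-\varphi(\mu/\gamma)+z-p\,\omega(\mu/p).$$

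The lower bound uses nearly uniform sources with a negligible tail, as is usual in tightness proofs for Huffman redundancy [5], [9].

**Lemma 5.** *Let $n$ be a positive multiple of $D-1$, suppose that $0<z=(1-p)/n\le p$, and let $d\ge0$ be an integer. Then $W_{best}(p)\ge G_p(zD^d,z)$.*

*Proof.* Take the source consisting of $p$, then $n$ copies of $(1-\delta)z$, and then $\delta nz2^{-j}$ for $j\ge1$. It is sorted for small $\delta$. As $\delta\to0$, its entropy tends to $-p\log p-nz\log z$. In any prefix code for it, the first $n+1$ lengths, which we label $l_0,\ldots,l_n$, satisfy $\sum_iD^{-l_i}<1$. It therefore suffices to show that this strict inequality implies

$$r(p,l_0)+\sum_{i=1}^nr(z,l_i)\ge G_p(\mu,z),\qquad\mu=zD^d.\tag{15}$$

Define $e(l)=b(D^{d-l}-1)$ for $l\le d$, and $e(l)=-1$ for $l>d$. These are integers, and $d-l\le e(l)\le b(D^{d-l}-1)$. Hence $\sum_{i=0}^ne(l_i)<b(D^d-1-n)$. Both sides are integers, so

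$$\sum_{i=0}^ne(l_i)\le b(D^d-1-n)-1.$$

Using $l_i\ge d-e(l_i)$ for $i\ge1$, we find that the left side of (15) is at least

$$\big[r(p,l_0)+ze(l_0)+bz\big]+(1-p)(b+\log\mu)-b\mu+z.$$

Since $z\le p$, the bracket does not increase when a length $l_0>d$ is replaced by $d$. For $l_0\le d$ it equals $r(p,l_0)+b\mu D^{-l_0}$. By (2), it is thus at least $p[b+\log\mu-\omega(\mu/p)]$. As $b+\log\mu-b\mu=\sigma-\varphi(\mu/\gamma)$, this proves (15). ∎

**Theorem 4.** *As $p\to0$,*

$$0\le W_{gr}(p)-W_{best}(p)=O(p^{3/2}).$$

*Moreover, let $d$ be a sufficiently large integer, and let $m\equiv1\pmod{D-1}$ satisfy $0\le m-D^d/\gamma\le\frac12\sqrt m$. Then*

$$W_{gr}(1/m)=W_{best}(1/m)=\sigma_D+\frac1m-\varphi\Big(\frac{D^d}{\gamma m}\Big).\tag{16}$$

*Proof.* Let $p_1=p\le1/2$. By (14), $R_{gr}\le r(p,l_1)+\Phi(T_2,\kappa_2,p)$. By part 1 of Lemma 4, only $u\in[1,D]$ matters in this supremum, and there $h(u)=\omega(\mu/p)$. So (11) gives

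$$W_{gr}(p)\le\sup_{\mu>0}G_p(\mu,s_p(\mu)).\tag{17}$$

The value at $\mu=\gamma$ is at least $\sigma-\sigma p$. We may therefore restrict the supremum to $\varphi(\mu/\gamma)\le(1+\sigma)p$, which implies $\mu=\gamma+O(\sqrt p)$.

Fix such a $\mu$, and write $z=s_p(\mu)=\mu D^{-j}$. For small $p$ we have $j\ge0$. Let $n$ be the least positive multiple of $D-1$ with $z'=(1-p)/n\le z$, and put $\mu'=z'D^j$. Then $z'/z=\mu'/\mu=1-O(p)$.

Passing from $(\mu,z)$ to $(\mu',z')$ changes the $\varphi$ term of $G_p$ by $O(p^{3/2})$, because $\varphi'=O(\sqrt p)$ in this range. It changes the last two terms by $O(p^2)$. Lemma 5 gives $G_p(\mu',z')\le W_{best}(p)$, which proves the first claim.

Now let $p=1/m$ and $\mu_0=pD^d$. Lemma 5 with $n=m-1$ shows that $W_{best}(p)\ge G_p(\mu_0,p)$, and this is the right side of (16). Since $1-\frac12\sqrt p\le\mu_0/\gamma\le1$, for large $d$ we have

$$\varphi(\mu_0/\gamma)\le\frac{(1+o(1))p}{8\ln D}<\frac p4.$$

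Suppose that some $\mu$ gives a larger value in (17). Then $s_p(\mu)>3p/4$ and $\varphi(\mu/\gamma)<\varphi(\mu_0/\gamma)$. For large $d$, the latter forces $\mu_0<\mu<3\mu_0/2$. But then $s_p(\mu)=p\mu/(D\mu_0)<3p/4$, a contradiction. ∎

**Remark 2.** For every large $d$, we can choose $m$ with $0\le m-D^d/\gamma<D$. The value in (16) is then $\sigma_D+1/m-O(1/m^2)$. Hence neither the constant $\sigma_D$ nor, with that constant, the coefficient of $p_1$ in Theorem 3 can be lowered, even for optimal codes.

### C. Sources in Arbitrary Order

Let $V(\varepsilon)$ be the infimum, over causal coders, of the supremum of the redundancy over all sources whose probabilities are at most $\varepsilon$. The sources need not be sorted, and the coder may depend on $\varepsilon$.

A coder that sees the whole source can sort it and achieve $\sigma_D+\varepsilon$. A causal coder cannot. A logarithmic gap of a similar kind is known for online knapsack problems with random inputs [16].

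**Theorem 5.** *On every source whose probabilities are at most $\varepsilon\le1$,*

$$R_{gr}(\mathcal P)\le\sigma_D+c_D\,\varepsilon\ln(1/\varepsilon)+O(\varepsilon),\tag{18}$$

*where $c_D$ is given by (7). Furthermore,*

$$\limsup_{\varepsilon\to0}\frac{V(\varepsilon)-\sigma_D}{\varepsilon\ln(1/\varepsilon)}=c_D,\qquad \liminf_{\varepsilon\to0}\frac{V(\varepsilon)-\sigma_D}{\varepsilon\ln(1/\varepsilon)}\ge\frac{c_D}D.$$

*Proof.* By (5) and Lemmas 2 and 3,

$$R_{gr}\le\sum_kp_k\big(\sigma+c_D\alpha_k+O(\alpha_k^2)\big).$$

For $t\in[T_{k+1},T_k]$ we have $\alpha_k\le\min(1,\varepsilon/t)$. Therefore

$$\sum_kp_k\alpha_k^j\le\int_0^1\min(1,\varepsilon/t)^j\,dt.$$

The integral is $\varepsilon+\varepsilon\ln(1/\varepsilon)$ for $j=1$ and at most $2\varepsilon$ for $j=2$. This proves (18).

For the lower bounds, fix a causal coder and a large integer $d$, and put

$$z=\gamma D^{-d},\qquad\Lambda=\ln(1/z),\qquad a=z\Lambda^2.$$

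Below, $o(1)$ refers to $d\to\infty$ and is uniform in the coder and in $k$. We construct a source in two phases, using the shifted quantities

$$\tilde T_k=T_k+a,\qquad\tilde\kappa_k=\kappa_k+a,\qquad\lambda_k=\tilde T_k/\tilde\kappa_k.$$

*1) First phase.* This phase continues while $T_k\ge a$ and $|\lambda_k-1|\le\Lambda^{-1/4}$. The function $\theta$ increases continuously from $0$ to $1/D$, with $\theta(\alpha)\sim\alpha/\gamma$ at $0$. Since $D^{-d}/\tilde\kappa_k\le\Lambda^{-2}$, we can define $\tilde\alpha_k$ and $p_k$ by

$$\theta(\tilde\alpha_k)=D^{-d}/\tilde\kappa_k,\qquad p_k=\tilde\alpha_k\tilde T_k.$$

Then $\tilde\alpha_k=o(1)$ and $p_k=(1+o(1))z\lambda_k=(1+o(1))z<a$. The phase therefore stops at a finite index $n$, with $T_n>0$.

Whatever length the coder chooses, $D^{-l_k}/\tilde\kappa_k$ is $\theta(\tilde\alpha_k)$ times an integer power of $D$. By Lemma 3, its divergence from $\tilde\alpha_k$ is at least $M(\tilde\alpha_k)$. Apply (4) to the shifted quantities and sum, using (8) and $\lambda_1=1$:

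$$\sum_{k<n}r(p_k,l_k)\ge-\tilde T_n\log\lambda_n+\sigma(1-T_n)+(c_D-o(1))\,z\sum_{k<n}\tilde\alpha_k.\tag{19}$$

*2) Second phase.* Put $\mu=\gamma T_n/\kappa_n$, and choose an integer $j$ with $q=\mu D^{-j}\le z^2$. Append $\lceil T_n/q\rceil-1$ symbols of probability $q$. Spread the remaining mass, which lies in $(0,q]$, over a geometric tail. Since $\omega(\mu/q)=0$ and $\omega\le\sigma$, summing (2) and using Kraft's inequality and (3) gives

$$R_n\ge E_n+\sigma T_n-\sigma z^2.\tag{20}$$

We now combine the two phases. From $\ln x\ge1-1/x$ and $T_n-\lambda_n\kappa_n=a(\lambda_n-1)$, we get

$$E_n-\tilde T_n\log\lambda_n=T_n\log\frac{T_n}{\lambda_n\kappa_n}-a\log\lambda_n\ge a\varphi(\lambda_n).$$

Adding (19) and (20) therefore yields

$$R\ge\sigma+a\varphi(\lambda_n)+(c_D-o(1))\,z\sum_{k<n}\tilde\alpha_k-\sigma z^2.$$

If $|\lambda_n-1|>\Lambda^{-1/4}$, then $a\varphi(\lambda_n)=\Omega(z\Lambda^{3/2})$, which exceeds $c_Dz\Lambda$ for large $d$. Otherwise $T_n<a$, so

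$$\prod_{k<n}(1-\tilde\alpha_k)=\tilde T_n/\tilde T_1\le2a,$$

and hence $\sum_{k<n}\tilde\alpha_k\ge(1-o(1))\Lambda$. In both cases $R\ge\sigma+(c_D-o(1))z\Lambda$.

All the probabilities used are at most some $\varepsilon_d=(1+o(1))\gamma D^{-d}$ that does not depend on the coder. Thus

$$V(\varepsilon_d)\ge\sigma+(c_D-o(1))\,\varepsilon_d\ln(1/\varepsilon_d).$$

Together with (18), this gives the limit superior. The bound on the limit inferior follows because $V$ is nondecreasing and $\varepsilon_d/\varepsilon_{d+1}\to D$. ∎

### D. Intervals on Which the Greedy Lengths Are Optimal

**Theorem 6.** *Let $D=2$, and let the source be sorted and of finite entropy. Let $l_1,\ldots,l_m$ be positive integers, and put $K_k=2^{l_k}\big(1-\sum_{i<k}2^{-l_i}\big)$. Suppose that for every $k\le m$,*

$$K_k>1\qquad\text{and}\qquad\alpha_k\in\Big(\frac2{2K_k+1},\frac1{K_k-1}\Big).\tag{21}$$

*Then the greedy code, and every optimal code with nondecreasing lengths, begin with the lengths $l_1,\ldots,l_m$.*

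*Proof.* Assume the claim for the indices below $k$. With $N=T_{k+1}/p_k$, the interval in (21) reads

$$K_k-2<N<K_k-\tfrac12.\tag{22}$$

In the optimal tree, let $K^*=2^{l_k^{best}}\kappa_k$. This is the number of nodes at depth $l_k^{best}$ that have no earlier codeword as a prefix. One of them is codeword $k$. The other $K^*-1$ carry all later symbols, of total probability $Np_k$, so $K^*\ge2$.

Each of these other nodes carries at most $2p_k$. Indeed, it is either a later codeword, or each of its children carries at most $p_k$, since a heavier child could be exchanged with codeword $k$ to reduce the expected length. Hence $N\le2(K^*-1)$.

If $K^*\ge3$, any two of the other nodes together carry at least $p_k$. Otherwise we could lengthen their codewords by one and shorten codeword $k$ by one. This would preserve Kraft's inequality and reduce the expected length. Averaging over the pairs gives $N\ge(K^*-1)/2$.

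By (22), the first bound excludes $K^*\le K_k/2$ and the second excludes $K^*\ge2K_k$. As $K^*/K_k$ is a power of two, $l_k^{best}=l_k$. In particular, $K_k$ is an integer and $K_k\ge2$.

For the greedy code, Lemma 2 shows that it suffices to check $\rho/2<K_k-1<1+\rho$. Suppose first that $N\ge1$. The inequalities $2^t\le1+t$ and $2^{-t}\le1-t/2$ on $[0,1]$ give $N\le\rho\le2N-1$, and the condition follows from (22). If $N<1$, then $K_k=2$ and $0<\rho<1$, and the condition again holds. ∎

**Remark 3.** The case $m=1$ gives the first statement of Theorem 2. The choice $l_k=k$ gives $K_k=2$ and the interval $(0.4,1)$, which is the second statement.

## V. Conclusion

For sorted sources, fixing each codeword as soon as its probability is read costs almost nothing in worst-case redundancy. The greedy coder achieves $\sigma_D+p_1$, and it matches the worst case of optimal codes up to $O(p_1^{3/2})$. In arbitrary order, a term of order $\varepsilon\ln(1/\varepsilon)$ is unavoidable for deterministic coders. We have not decided whether some causal coder attains $W_{best}(p)$ exactly for every $p$, or whether randomization removes the logarithm in Theorem 5.

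## References

[1] D. A. Huffman, "A method for the construction of minimum-redundancy codes," *Proc. IRE*, vol. 40, no. 9, 1952.

[2] R. G. Gallager and D. C. Van Voorhis, "Optimal source codes for geometrically distributed integer alphabets," *IEEE Trans. Inf. Theory*, vol. 21, no. 2, 1975.

[3] P. A. Humblet, "Optimal source coding for a class of integer alphabets," *IEEE Trans. Inf. Theory*, vol. 24, no. 1, 1978.

[4] T. Linder, V. Tarokh, and K. Zeger, "Existence of optimal prefix codes for infinite source alphabets," *IEEE Trans. Inf. Theory*, vol. 43, no. 6, 1997.

[5] R. G. Gallager, "Variations on a theme by Huffman," *IEEE Trans. Inf. Theory*, vol. 24, no. 6, 1978.

[6] R. M. Capocelli and A. De Santis, "A note on D-ary Huffman codes," *IEEE Trans. Inf. Theory*, vol. 37, no. 1, 1991.

[7] D. Manstetten, "Tight bounds on the redundancy of Huffman codes," *IEEE Trans. Inf. Theory*, vol. 38, no. 1, 1992.

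[8] B. L. Montgomery and J. Abrahams, "On the redundancy of optimal binary prefix-condition codes for finite and infinite sources," *IEEE Trans. Inf. Theory*, vol. 33, no. 1, 1987.

[9] S. Mohajer, P. Pakzad, and A. Kakhbod, "Tight bounds on the redundancy of Huffman codes," arXiv:cs/0508039.

[10] K. Szewczyk, "A Gallager-type redundancy bound for binary Fano coding," arXiv:2607.04192, 2026.

[11] H. Liu and W. Yan, "About optimal prefix codes over countably infinite alphabets: Probabilistic intervals for the codeword lengths assignment," arXiv:2604.17443, 2026.

[12] O. Johnsen, "On the redundancy of binary Huffman codes," *IEEE Trans. Inf. Theory*, vol. 26, no. 2, 1980.

[13] M. Khare, C. Mathieu, and N. E. Young, "First-come-first-served for online slot allocation and Huffman coding," arXiv:1307.5296, 2013.

[14] G. J. Chaitin, "A theory of program size formally identical to information theory," *J. ACM*, vol. 22, no. 3, 1975.

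[15] C. Ye and R. W. Yeung, "A simple upper bound on the redundancy of Huffman codes," *IEEE Trans. Inf. Theory*, vol. 48, no. 7, 2002.

[16] G. S. Lueker, "Average-case analysis of off-line and on-line knapsack problems," *J. Algorithms*, vol. 29, no. 2, 1998.
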